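# Revisit Full Normalization: The Value of Shuffling and an Optimal Number of Passes via Corrected Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Full Normalization (FN), introduced by Lian and Liu, normalizes every layer of a network by the statistics of the whole dataset. Its objective does not depend on the order of the data, but we show that the cost of computing it does. Consider $m$ normalization layers with bounded activations and Lipschitz constant $\Lambda>1$ per layer, $N$ samples, and $S$ bits of memory, where $\mathrm{poly}(m)\le S\le N/\mathrm{poly}(m)$. In the worst case, evaluating the objective to a small fixed accuracy $\delta$ takes

$$\frac{2\log(\Lambda^m/\delta)}{\log X+O(\log m)}+O(1)$$

passes, where $X=N$ if the data have been shuffled once and $X=S$ otherwise. We give one algorithm for both cases and a matching lower bound for all algorithms. We also show that exact evaluation takes $m+1$ passes even after shuffling.

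## 1 Introduction

Batch Normalization (BN) (Ioffe and Szegedy, 2015) uses the mean and variance of a mini-batch in place of those of the dataset. Lian and Liu (2018) showed that the resulting objective depends on how the batches are formed. They proposed the FN objective, in which the only batch is the dataset, and a stochastic method, MCSGD, that tracks its statistics by running averages. Their motivation for MCSGD is that the nested expectations in FN are expensive. How expensive they are is unclear, for three reasons.

**Direct evaluation is sequential.** The statistics of a layer are defined through those of the earlier layers. Computing them in turn, and then the loss, takes $m+1$ passes over the data.

**Sampling errors grow with depth.** One can use a random batch instead, but each layer may enlarge the error by a factor $\Lambda$. This calls for about $\Lambda^{2m}/\delta^2$ samples, which soon exceeds the dataset.

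**The order of the data appears not to matter.** The FN objective is symmetric in the samples. In the experiments of Lian and Liu, FN also works on unshuffled data where BN fails. Their analysis, however, assumes random sampling.

These observations lead to three questions:

1. Is one pass per layer necessary?
2. How many passes can be saved by using more memory?
3. Does FN gain anything from shuffling?

We answer them as follows.

1. Exact evaluation needs $m+1$ passes, shuffled or not, unless the memory is nearly linear in $N$.
2. On unshuffled data, approximate evaluation advances by about $\log S/(2\log\Lambda)$ layers per pass, and no faster.
3. On shuffled data, it advances by about $\log N/(2\log\Lambda)$ layers per pass, and no faster. This rate is attained without storing any samples.

So one shuffle is worth about as much as a memory just too small to hold the dataset. After shuffling, such a memory brings almost no further gain.

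## 2 Related work

We begin with *dataset statistics for normalization*. Wu and Johnson (2021) estimate them by aggregating mini-batch statistics, and observe that small batches cause errors that accumulate with depth. FedTAN (Wang, Shi and Chang, 2023) obtains global statistics by aggregating one layer at a time. Exponential sensitivity to depth in normalized networks is shown by Yang et al. (2019) and Soleymani et al. (2026). We know of no published pass bound for FN that improves on the two methods described in the introduction.

Next comes *compositional optimization*. Multilevel methods now converge faster than the rate proved for MCSGD (Zhang and Xiao, 2021; Balasubramanian, Ghadimi and Nguyen, 2022). Their bounds count independent samples and contain products of Lipschitz constants over the levels. Here that product enters the number of passes only through its logarithm.

Our algorithm relies on *control variates*. Its correction has the form used in SVRG (Johnson and Zhang, 2013) and in the parareal method (Lions, Maday and Turinici, 2001), applied to guesses of the statistics. Shamir (2016) used uniform convergence to analyze SVRG on data shuffled once.

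The lower bounds belong to the theory of *data streams*. They reduce from pointer chasing (Nisan and Wigderson, 1993), in the multiparty form used by Guha and McGregor (2009) and by Assadi and N (2021). Guha and McGregor showed that random order reduces the passes needed to find a median. Chakrabarti, Cormode and McGregor (2008) developed lower bounds that survive random order. We also use two familiar devices: Fourier encodings, as in sketching lower bounds (Li, Wang and Woodruff, 2020), and the near uniformity of a Gaussian modulo a fine lattice (Micciancio and Regev, 2007). The new step is to hide the pointers in the sampling fluctuations of the dataset, which gives the sharp constant in random order.

## 3 Review the FN objective

Let $\mathcal D$ consist of $N$ samples $(x,y)$. We write $\mathbb E$ and $\mathrm{Var}$ for the mean and variance over $\mathcal D$, and $\mathbb E_B$ for the mean over a batch $B$. The norm $\|\cdot\|$ is Euclidean, and $\|h\|_2^2=\mathbb E\|h\|^2$. Working coordinatewise, define

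$$\varsigma(v)=\sqrt{\max\{v+\epsilon,1\}},\qquad \Theta(h)=\big(\mathbb Eh,\ \varsigma(\mathrm{Var}\,h)\big),\qquad \mathsf N(h)=\frac{h-\mathbb Eh}{\varsigma(\mathrm{Var}\,h)}.$$

Here $\epsilon\in[0,1]$, and units are chosen so that the smallest divisor is $1$. The case $\epsilon=0$ is the FN layer of Lian and Liu, and $\epsilon=1$ is the usual BN formula. All results hold for every $\epsilon\in[0,1]$.

A network with layers $\phi_1,\dots,\phi_m$ and loss $l$ has the objective

$$h_0=x,\qquad z_j=\mathsf N(h_{j-1}),\qquad h_j=\phi_j(z_j),\qquad f=\mathbb E\,l(h_m,y).\tag{FN}$$

In a ReLU network, $\phi_j(z)=(W_jz+c_j)_+$.

**Assumption 1.**

1. Each $h_j$ has at most $w$ coordinates, and a label fits in $w$ bits.
2. Each $\phi_j$ is $\Lambda$-Lipschitz, where $\Lambda\ge1$, and $l(\cdot,y)$ is $1$-Lipschitz.
3. On $\mathcal D$, the loss and all coordinates of $h_0,\dots,h_m$ lie in $[-A,A]$, where $A\ge1$.

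An algorithm knows the network and $N$. It reads the data $P$ times in the same order and keeps $S\ge1$ bits between samples. Computation and random bits are free. The order is arbitrary in the *unshuffled case* and uniformly random in the *shuffled case*.

The algorithm is *$\delta$-accurate* if, on every dataset satisfying Assumption 1, its output is within $\delta$ of $f$ with probability at least $2/3$. Throughout,

$$G=\Lambda^m/\delta .$$

## 4 Evaluating the FN objective via corrected batches

The algorithm keeps a guess of all the statistics. One sweep of the data gives the moments of the network frozen at that guess. A batch is then used only to estimate how these moments change when the guess changes, so the sampling error shrinks as the guess improves.

### 4.1 Formulation

Clip the outputs of each $\phi_j$ and of $l$ to $[-A,A]$. This preserves $f$ and the Lipschitz bounds.

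For a mesh $\gamma>0$, a *guess* is a list $\theta=(\theta_j)_{j\le m}$ with $\theta_j=(\mu_j,s_j)$. The entries of $\mu_j$ lie in $\gamma\mathbb Z\cap[-A,A]$, and those of $s_j$ lie in $(1+\gamma\mathbb Z)\cap[1,2A]$. A guess defines the frozen network

$$h_0^\theta=x,\qquad z_j^\theta=\frac{h_{j-1}^\theta-\mu_j}{s_j},\qquad h_j^\theta=\phi_j(z_j^\theta),\qquad l^\theta=l(h_m^\theta,y),$$

which acts on one sample at a time. Given an old guess $\theta$ and a new guess $\theta'$, let

$$\mathrm{est}_B[F]=\mathbb EF^{\theta}+\mathbb E_B\big(F^{\theta'}-F^{\theta}\big),\qquad F\in\{h_j,\ h_j^2,\ l\}.$$

In the first round there is no old guess, and we set $F^\theta=0$. Every summand is computed to within $\gamma$.

**Algorithm 1 (Corrected batches).** For $r=1,\dots,P$:

1. For $j=1,\dots,m$, take a batch $B$ of size $b$ and set
$$\mu_j'\gets\mathrm{est}_B[h_{j-1}],\qquad s_j'\gets\varsigma\big(\mathrm{est}_B[h_{j-1}^2]-(\mu_j')^2\big),$$
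rounding each to the nearest allowed value. This step uses only the entries $\theta_1',\dots,\theta_{j-1}'$ already computed.
2. If $r<P$, set $\theta\gets\theta'$ and sweep the dataset to record every $\mathbb EF^\theta$.
3. If $r=P$, take one more batch and return $\mathrm{est}_B[l]$.

**Unshuffled case.** Store a uniformly random batch during the first pass and use it at every step. The other $P-1$ passes supply the sweeps.

**Shuffled case.** View the $P$ passes as one periodic sequence. A batch is the next $b$ samples, which are summed and discarded. A sweep is the next $N$ samples, which contain each sample exactly once. The algorithm fits in $P$ passes if $P(m+1)b\le N$.

### 4.2 Theoretical analysis

We measure a guess by how far it is from reproducing its own statistics:

$$\rho_j(\theta)=\|\theta_j-\Theta(h_{j-1}^\theta)\|,\qquad \rho(\theta)=\sum_{j=1}^m\Lambda^{-j}\rho_j(\theta).$$

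**Lemma 1 (Approximation error).** Under Assumption 1, any guesses $\theta,\theta'$ satisfy

$$\|h_m^\theta-h_m\|_2\le\Lambda^{m+1}\rho(\theta),\tag{1}$$

$$\max_{\mathcal D}\|h_{j-1}^{\theta'}-h_{j-1}^{\theta}\|\le3Am\Lambda^j\big(\rho(\theta)+\rho(\theta')\big),\qquad 1\le j\le m+1.\tag{2}$$

The growth rate in the lemma is exactly $\Lambda$. Losing a constant factor per layer would change the leading term in the number of passes.

**Theorem 2 (Upper bound).** Let Assumption 1 hold, with $1\le P\le m$ and $\delta\le1/2$. Put

$$\ell=m\log(2\Lambda)+\log(Aw/\delta),\qquad b=\big\lceil C_0A^4\Lambda^2m^5w^2\ell\;G^{2/P}\big\rceil,$$

where $C_0$ is a large absolute constant. For a suitable $\gamma$, Algorithm 1 is $\delta$-accurate in $P$ passes with the following memory.

1. In the shuffled case, it uses $O(mw(\ell+\log N))$ bits, provided $N\ge P(m+1)b$.
2. In the unshuffled case, it uses $O(bw\ell)$ further bits, provided $N\ge b$.

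**Remark 1.** Lian and Liu observed that full normalization can be absorbed into the weights. Algorithm 1 carries out this conversion: the proof shows that its last guess satisfies $\|h_m^\theta-h_m\|_2\le\delta$.

## 5 Lower bounds

### 5.1 Dependence on memory and data order

Each round of Algorithm 1 divides the error by about $\sqrt b$. The next theorem shows that no algorithm does substantially better.

**Theorem 3 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $\Lambda\ge1$, $A=2\Lambda$, $m\ge4P+6$ and $\delta\le\frac16\big(\sum_{i=1}^m\Lambda^{-2i}\big)^{-1/2}$. Let $4\le M\le N$ be even integers, with $M=N$ in the shuffled case. Suppose that

$$G\ge\Big(\sqrt M\,\Lambda^4(P\log M)^C\Big)^{P+2}.\tag{3}$$

Then there is a ReLU network of depth $m$ and width at most $(P\log M)^C$, with all $\|W_j\|_{\mathrm{op}}\le\Lambda$, on which every $\delta$-accurate $P$-pass algorithm uses

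$$S\ge\frac{cM}{P^5\log M}\quad\text{bits}.$$

The hard data consist of keys with independent Gaussian values. Signed averages of these values fluctuate on the scale $M^{-1/2}$. The network reads a few digits of such averages and uses them to choose the next signs. Every long segment of the stream affects these digits, so each read takes almost a full pass. Each read also uses up a factor of about $\sqrt M$ from the available amplification $G$.

Theorems 2 and 3 together give the main result.

**Corollary 4 (Optimal number of passes).** Fix $\Lambda>1$, $A\ge2\Lambda$, $0<\delta\le\min\{\frac12,\frac16\sqrt{\Lambda^2-1}\}$ and a sufficiently large constant $a$. Let $P^*$ be the least number of passes for which every network of depth $m$ and width at most $m^a$, under Assumption 1, has a $\delta$-accurate algorithm with $S$ bits.

There is a constant $K$ such that, for all large $m$, all even $N\le2^m$ and all $m^{2K}\le S\le N/m^{2K}$,

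$$\frac{2\log G}{\log X+K\log m}-2\ \le\ P^*\ \le\ \frac{2\log G}{\log X-K\log m}+1,$$

where $X=N$ in the shuffled case and $X=S$ in the unshuffled case.

In particular, $P^*=(2+o(1))\,m\log\Lambda/\log X$ when $\log m\ll\log X\ll m$.

With polynomial memory, unshuffled data require $\Theta(m/\log m)$ passes throughout this range of $N$. The lower bound applies to running averages with any schedule of averaging rates. For shuffled data, the number of passes falls to $O(1)$ once $\log N$ is proportional to $m$.

### 5.2 Exact evaluation

At high enough accuracy, not even one pass can be saved.

**Theorem 5 (Exact evaluation).** For every $m\ge1$ and even $N\ge4$, there are a ReLU network of depth $m$ and width $O(m)$, with $\Lambda=A=1$, and a number $\delta>0$ with the following property. Every $\delta$-accurate $m$-pass algorithm uses $S\ge cN/(m^5\log N)$ bits, even in the shuffled case.

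## 6 Conclusion

FN removes the order of the data from the objective, but the order still governs the cost of evaluation. Up to polynomial factors, one pass reduces the error by $\sqrt S$ on unshuffled data and by $\sqrt N$ on shuffled data. Corrected batches attain both rates.

These are worst-case results about evaluation at given weights. They do not bound the cost of minimization, and they are consistent with the convergence of MCSGD. The additive constant in Corollary 4, and the sharp rate when the data are reshuffled before every pass, remain open.

# Supplementary Materials

## A Proofs

We start with three auxiliary lemmas for the lower bounds. The first is a standard pointer chasing bound, proved here in the form we need.

**Lemma 6.** Let $p_0\in[n]$ and the tables $T_1,\dots,T_P:[n]\to[n]$ be independent and uniform, and let $p_i=T_i(p_{i-1})$. Player $0$ holds $p_0$, and player $i\ge1$ holds $T_i$. In each of $P$ rounds, the players write $S$ bits each on a board, in the order $P,P-1,\dots,0$. If a fixed balanced Boolean function of $p_P$ can be predicted from the final board with probability at least $0.65$, then $S\ge n/(50P^3)$.

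**Proof to Lemma 6.** By averaging, assume the protocol is deterministic. After round $r$, let player $r-1$ also write $p_{r-1}$. Call the resulting board $\Pi_r$, with $\Pi_0$ empty. Given any board, the inputs are independent, and a message changes only the conditional law of the speaker's input.

Let $\varepsilon_r$ be the expected total variation distance from uniform of $p_r$ given $\Pi_r$. Then $\varepsilon_0=0$. Let $\Gamma$ be the board just after player $r$ speaks in round $r$, and let $d(\Gamma,p)\in[0,1]$ be the distance from uniform of $T_r(p)$ given $\Gamma$.

Player $r$ is silent between $\Gamma$ and $\Pi_r$, so $\varepsilon_r$ is the expectation of $d(\Gamma,p_{r-1})$. Player $r-1$ is silent between $\Pi_{r-1}$ and $\Gamma$, so replacing $p_{r-1}$ by an independent uniform point changes this expectation by at most $\varepsilon_{r-1}$. Pinsker's inequality, Jensen's inequality and the independence of the table entries give

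$$\varepsilon_r\le\varepsilon_{r-1}+\Big(\frac1{2n}\sum_pI(T_r(p);\Gamma)\Big)^{1/2}\le\varepsilon_{r-1}+\sqrt{\frac{I(T_r;\Gamma)}{2n}}.$$

By the chain rule, only the $r$ messages of player $r$ contribute to $I(T_r;\Gamma)$, which is therefore at most $PS$. Hence $0.15\le\varepsilon_P\le\sqrt{P^3S/n}$. ∎

The second lemma lets a network read both its uncentered features and their means. A *program* acts on a list of vectors $a_0$, called *records*, by the steps

$$a_j=(J_ja_{j-1}+J_j'\,\mathbb Ea_{j-1}+c_j)_+,\qquad j=1,\dots,D.$$

In an *$\eta$-run*, each coordinate of $a_{j-1}$ is first multiplied by an arbitrary factor in $[1-\eta,1]$, the same for all records.

**Lemma 7.** Let $0<\eta\le1$. Consider a program of width at most $U$ whose coefficients in step $j$ are bounded in absolute value by $K_j\ge1$. Put

$$\alpha_0=\sqrt\eta/U,\qquad \alpha_j=\alpha_{j-1}/(30K_jU^3).$$

Turn each record into two samples $x=\alpha_0(ga_0,(1-g)a_0,g)$, one for each $g\in\{0,1\}$. There is a ReLU network, independent of the records and with all $\|W_j\|_{\mathrm{op}}\le1$, that has the following property. If all $\eta$-runs on the records have values in $[-U,U]$, then for some $\eta$-run,

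$$h_j=\alpha_j\big(ga_j,\ (1-g)a_j,\ g\big),\qquad j=0,\dots,D.$$

**Proof to Lemma 7.** Suppose the identity holds for $j-1$, and write $a=a_{j-1}$, $\alpha=\alpha_{j-1}$. The first two blocks have the same distribution, so they have the same divisor $s$. Their entries are at most $\sqrt\eta$ in absolute value, so the entries of $1/s$ lie in $[1-\eta,1]$. With $\tilde a=a/s$, the normalized blocks are

$$z^+=\alpha\big(g\tilde a-\tfrac12\mathbb E\tilde a\big),\qquad z^-=\alpha\big((1-g)\tilde a-\tfrac12\mathbb E\tilde a\big).$$

When $g=1$, we have $(z^+-z^-)/\alpha=\tilde a$ and $-2z^-/\alpha=\mathbb E\tilde a$. When $g=0$, the entries of these two expressions are bounded by $U$ and $3U$. Hence

$$ga_j=\Big(J_j\frac{z^+-z^-}{\alpha}-2J_j'\frac{z^-}{\alpha}+c_j-5K_jU^2(1-g)\Big)_+.$$

The block $(1-g)a_j$ is obtained symmetrically.

The unit $\alpha g$ has known statistics, so $g$ is a fixed affine function of its normalized value, with slope at most $2/\alpha$. After multiplication by $\alpha_j$, every weight is therefore at most $10K_jU^2\alpha_j/\alpha=1/(3U)$ in absolute value. The matrix has at most $3U$ rows and columns, so its norm is at most $1$. ∎

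The third lemma divides a shuffled stream among the players. For an even integer $M$, let

$$k=\lceil64P^2\log(1000M)\rceil,$$

and let $n=2^L$ be the largest power of two with $2kn\le M$. We use $n$ *keys* with $k$ records each, and add fixed padding records to reach $M/2$ records, hence $M$ samples.

Shuffle the samples and cut the stream into $P+1$ segments of nearly equal length. Give these to players $P,\dots,0$, in that order. A player *owns* a record if both of its samples lie in that player's segment.

**Lemma 8.** If $n\ge8P$, then with probability at least $0.999$ every player owns a record of every key.

**Proof to Lemma 8.** Fix a player and a key, and reveal the positions of the key's $2k$ samples one at a time. The segment has length at least $M/(4P)$, and $2k\le M/(8P)$. So each sample falls in the segment with conditional probability at least $1/(8P)$. The player therefore owns none of the $k$ records with probability at most $e^{-k/(64P^2)}\le1/(1000M)$. There are $(P+1)n\le M$ pairs of a player and a key. ∎

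**Proof to Lemma 1.** We first show that $\Theta$ and $\mathsf N$ are $1$-Lipschitz for $\|\cdot\|_2$. It suffices to treat one coordinate. Write $h=\mu+re$, where $r\ge0$, $\mathbb Ee=0$ and $\|e\|_2=1$. Then

$$\|h-h'\|_2^2=(\mu-\mu')^2+(r-r')^2+rr'\|e-e'\|_2^2.$$

We have $\Theta(h)=(\mu,\varsigma(r^2))$ and $\mathsf N(h)=\psi(r)e$, where $\psi(r)=r/\varsigma(r^2)$. Both $\varsigma(r^2)$ and $\psi(r)$ are $1$-Lipschitz in $r$, and $0\le\psi(r)\le\min\{r,1\}$. The claim follows from the displayed identity.

Next let $(\bar\mu,\bar s)=\Theta(h_{j-1}^\theta)$ and $\bar z=\mathsf N(h_{j-1}^\theta)$. Then

$$z_j^\theta-\bar z=\frac{(\bar\mu-\mu_j)+(\bar s-s_j)\bar z}{s_j}.$$

Each coordinate of $\bar z$ has mean $0$ and second moment at most $1$, so $\|z_j^\theta-\bar z\|_2\le\rho_j(\theta)$. By the Lipschitz claim, both $\|z_j^\theta-z_j\|_2$ and $\|\theta_j-\Theta(h_{j-1})\|$ are at most $\rho_j(\theta)+\|h_{j-1}^\theta-h_{j-1}\|_2$. Induction on $j$ bounds both by

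$$\sum_{i\le j}\Lambda^{j-i}\rho_i(\theta)\le\Lambda^j\rho(\theta).$$

This proves (1). It also gives $\|\theta_j-\theta_j'\|\le\Lambda^j(\rho(\theta)+\rho(\theta'))$.

Finally, at each sample,

$$z_j^{\theta'}-z_j^\theta=\frac{(h_{j-1}^{\theta'}-h_{j-1}^\theta)+(\mu_j-\mu_j')+(s_j-s_j')z_j^\theta}{s_j'}.$$

The entries of $z_j^\theta$ are bounded by $2A$, so this vector has norm at most $\|h_{j-1}^{\theta'}-h_{j-1}^\theta\|+3A\|\theta_j-\theta_j'\|$. Induction gives (2). ∎

**Proof to Theorem 2.** Set

$$q=\frac{G^{-1/P}}{16\Lambda},\qquad \tau=\frac q{18A^2m^2\sqrt w},\qquad \gamma=\frac{q^P}{32Am\sqrt w}.$$

Then $\log(A/\gamma)=O(\ell)$, so there are $e^{O(mw\ell)}$ guesses.

Every batch is a uniform $b$-subset of $\mathcal D$. Hoeffding's inequality, which holds for sampling without replacement (Hoeffding, 1963), says that a fixed scalar function $F$ satisfies

$$|\mathbb E_BF-\mathbb EF|\le\tau\max_{\mathcal D}|F|\tag{4}$$

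except with probability $2e^{-b\tau^2/2}$. Our $b$ is at least a large constant times $mw\ell/\tau^2$. By a union bound, with probability at least $2/3$, inequality (4) holds for every batch and every coordinate of every $F^{\theta'}$ and $F^{\theta'}-F^\theta$, for all pairs of guesses. Assume this event. It covers guesses that depend on the batches.

We show that round $r$ produces a guess with $\rho\le q^r$. Let $\rho$ and $\rho'$ belong to the old and new guesses, with $\rho=1$ in the first round. Put $d_j=3Am\Lambda^j(\rho+\rho')$.

By (2), each coordinate of $h_{j-1}^{\theta'}-h_{j-1}^\theta$ is bounded by $d_j$, and the difference of squares is bounded by $2Ad_j$. These bounds also hold in the first round, where $d_j\ge A$. So, relative to the moments of $h_{j-1}^{\theta'}$, the errors in each coordinate are at most:

- $\tau d_j+3\gamma$ for the rounded mean;
- $2A\tau d_j+2\gamma$ for the second moment, and hence $4A\tau d_j+8A\gamma$ for the variance;
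- $2A\tau d_j+5A\gamma$ for the rounded divisor, since $\varsigma$ is $\frac12$-Lipschitz on $\mathbb R$.

Thus $\rho_j(\theta')\le\sqrt w\,(3A\tau d_j+8A\gamma)$. Summing over $j$ with weights $\Lambda^{-j}$ gives

$$\rho'\le\frac q2(\rho+\rho')+\frac{q^P}4.$$

Since $q\le1/16$, the bound $\rho\le q^{r-1}$ implies $\rho'\le q^r$ for $r\le P$.

By (1), (2) and (4), the error of the output is at most

$$\Lambda^{m+1}q^P+\tau d_{m+1}+2\gamma\le2\Lambda^{m+1}q^P\le\delta.$$

The guesses, recorded moments and running sums are $O(mw)$ numbers of $O(\ell+\log N)$ bits. A frozen network is $\Lambda^m$-Lipschitz in its input. So $O(\ell)$ bits per coordinate of a stored sample suffice to compute the summands to within $\gamma$. ∎

**Proof to Theorem 3.** Since $S\ge1$, we may assume $cM/(P^5\log M)>1$. For small $c$, this makes $M$ larger than any given constant and gives $n>M/(4k)\ge50P^3$. It then suffices to prove $S\ge n/(50P^3)$.

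*Step 1: the data.* The keys are the vectors $u\in\{0,1\}^L$. Each record carries independent standard Gaussians $\xi_{i,t}$ for $0\le i\le P$ and $1\le t\le L$. Padding records have $u=0$ and $\xi=0$. With $R=\lceil\log M\rceil$, define for $p\in\{0,1\}^L$

$$Z_{i,t}(p)=\frac1{\sqrt n}\sum_{\text{records}}(-1)^{\langle p,u\rangle}\xi_{i,t},\qquad T_i(p)_t=\lfloor RZ_{i,t}(p)\rfloor\bmod2.$$

Let $p_{-1}=0$ and $p_i=T_i(p_{i-1})$. The *answer* is the first bit of $p_P$.

Put $\Delta=1/(2000(P+1)L)$. Call the data *regular* if:

- every $|\xi_{i,t}|$ is at most $R$;
- every $|Z_{i,t}(p_{i-1})|$ is at most $R\sqrt k$;
- every $RZ_{i,t}(p_{i-1})$ is at distance at least $\Delta$ from the integers.

The pointer $p_{i-1}$ is independent of the values with index $i$, so $Z_{i,t}(p_{i-1})$ has law $N(0,k)$. For large $M$, Gaussian tail bounds show that the first two conditions fail with probability at most $0.001$. A unimodal density bounded by $1$ is bounded by $2$ after reduction modulo $1$. Hence the third condition fails with probability at most $4\Delta(P+1)L=0.002$.

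*Step 2: a program for the answer.* Assume the data are regular. The inputs are $u$ and $\xi'=\xi+R\ge0$, and every step copies them forward. Given $p=p_{i-1}$, four steps produce $p_i$.

1. Compute $(p_t+u_t-1)_+$ for each $t$. These sum to $\langle p,u\rangle$.
2. Compute $(\langle p,u\rangle-r)_+$ for $0\le r<L$. The parity $e=\langle p,u\rangle\bmod2$ is a linear combination of these units, with coefficients bounded by $2$.
3. Keep $e$, and compute $v_t=(\xi_{i,t}'-2Re)_+$. Then $(-1)^e\xi_{i,t}=2v_t-\xi_{i,t}'-R+2Re$.
4. Compute the ReLU pieces of $\mathrm{sq}\big(\frac{RM}{2\sqrt n}\,\mathbb E[(-1)^e\xi_{i,t}]\big)$ for each $t$.

The argument of $\mathrm{sq}$ equals $RZ_{i,t}(p)$. The function $\mathrm{sq}(v)$ equals $\lfloor v\rfloor\bmod2$ when $|v|\le R^2\sqrt k+1$ and $v$ is at distance at least $\Delta/2$ from the integers, and it interpolates linearly in between. It is an affine combination of $O(R^2\sqrt k)$ ReLUs with coefficients $O(1/\Delta)$. This combination, formed in the following step, is the $t$-th bit of $p_i$.

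A last step computes $(4(p_P)_1-2)_+$, so the length is $D=4P+5$.

Choose $V=(P\log M)^{O(1)}$ that bounds $D$, $1/\Delta$, the width and all values. Since $M<4kn$, we can also arrange that the coefficients are bounded by $V\sqrt n$ in the $P+1$ steps of type 4, and by $V$ in the other steps.

*Step 3: the program tolerates normalization.* Take $\eta=V^{-C_1}/\sqrt n$ for a large absolute constant $C_1$, and consider an $\eta$-run. The copied inputs are always within $\eta V^2$ of their exact values.

Suppose that the previous step of type 4 produced units bounded by $V+1$ whose combination is exactly $p_{i-1}$. After multiplication by the factors, the pointer is in error by at most $2\eta V^3$. Steps 1–3 increase the errors to at most $\eta V^{O(1)}$. The argument of $\mathrm{sq}$ is then in error by at most

$$\eta\sqrt n\,V^{O(1)}\le\Delta/2.$$

The exponent $O(1)$ does not depend on $i$ or $C_1$. By regularity, the value of $\mathrm{sq}$ is unchanged, so the new units combine to exactly $p_i$.

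By induction, starting from the constant $p_{-1}$, all values in all $\eta$-runs are bounded by $U=V+1$. The output $a_D$ depends only on means, so it is the same for all records. It is $0$ if the answer is $0$, and at least $1$ otherwise.

Lemma 7 now gives $D$ layers, the last of which contains the unit $\alpha_Dga_D$, where

$$\alpha_D\ge n^{-1/4}\,n^{-(P+1)/2}\,V^{-O(P)}.\tag{5}$$

*Step 4: amplification.* The remaining layers have width one and start from this unit. They are $z\mapsto(\Lambda z+\Lambda)_+$, except for the last, which is $z\mapsto(\Lambda z)_+$. The loss is $l(h,y)=h$. If the answer is $0$, all these normalized values vanish and $f=0$.

Otherwise the unit takes two values, each on half of the data, with standard deviation $r_0\ge\alpha_D/2$. Such a unit with standard deviation $r$ normalizes to $\pm r/\varsigma(r^2)\in[-1,1]$. Hence $f=r_{m-D}/2$, where $r_{i+1}=\Lambda r_i/\varsigma(r_i^2)$. Since $\varsigma(r^2)^2\le1+r^2$, we have $r_{i+1}^{-2}\le\Lambda^{-2}(r_i^{-2}+1)$. Therefore

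$$r_{m-D}^{-2}\le(\Lambda^{m-D}r_0)^{-2}+\sum_{i=1}^m\Lambda^{-2i}.$$

For large $C$, (3) and (5) give $\Lambda^{m-D}r_0\ge6\delta$. The right side is then at most $2/(36\delta^2)$, so $f>2\delta$.

In both cases Assumption 1 holds with $A=2\Lambda$. Thus, on regular data, any estimate within $\delta$ of $f$ determines the answer.

*Step 5: the reduction.* First let $M=N$. Fix an order for which the conclusion of Lemma 8 holds. For each player $i$ and each key, select one record that the player owns, and call its values $\xi_{i,1},\dots,\xi_{i,L}$ *private*. All other values are *public*.

Each $Z_{i,t}(p)$ is the sum of a public part and a private part. The matrix $n^{-1/2}\big((-1)^{\langle p,u\rangle}\big)_{p,u}$ is orthogonal, so the private parts are independent standard Gaussians over all $(i,t,p)$. For a standard Gaussian $Z$ and any real $v$, the Fourier series of the square wave gives

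$$\Big|\Pr\big(\lfloor RZ+v\rfloor\text{ is even}\big)-\tfrac12\Big|\le\frac2\pi\sum_{r\ge1\text{ odd}}\frac{e^{-\pi^2r^2R^2/2}}r\le e^{-4R^2}.$$

So, given the order and the public values, the tables $T_0,\dots,T_P$ are within total variation distance $(P+1)Ln\,e^{-4R^2}\le0.001$ of independent uniform tables. Moreover, $T_i$ depends on no private values except those of player $i$.

The players of Lemma 6 now act as follows. Player $0$ extends $p_0$ to a uniform table with $T_0(0)=p_0$. Shared randomness supplies the order and the public values. Each player $i$ draws its private values from their conditional law given the public values and $T_i$. For the orders considered, this experiment differs from that of Step 1 only in the law of the tables.

Each player knows its whole segment, because both samples of a record with private values lie in the owner's segment. So the players can run the streaming algorithm, writing its memory on the board at the end of each segment. Subtracting the probabilities of a bad order and of irregular data, and the total variation error, they find the answer with probability at least

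$$\tfrac23-0.001-0.003-0.001>0.65.$$

Lemma 6 gives $S\ge n/(50P^3)$.

For the unshuffled case with $M<N$, repeat each sample of this stream $\lfloor N/M\rfloor$ times in place, and append padding records to reach $N$ samples. Multiply the coefficient $RM/(2\sqrt n)$ in the program by $N/(M\lfloor N/M\rfloor)\le2$. The rest of the proof is unchanged. ∎

**Proof to Corollary 4.** For the upper bound, take

$$P=\Big\lceil\frac{2\log G}{\log X-K\log m}\Big\rceil.$$

Then $G^{2/P}\le X/m^K$, and $P=O(m/\log m)$ is at most $m$. All other factors in Theorem 2 are bounded by a fixed power of $m$. For large $K$, its condition on $N$ holds and its memory is at most $S$.

For the lower bound, take

$$P=\Big\lfloor\frac{2\log G}{\log X+K\log m}\Big\rfloor-2.$$

At least one pass is needed, so we may assume $P\ge1$. For large $m$ we have $4P+6\le m$. Let $M=N$ in the shuffled case and $M=2m^7S$ otherwise.

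Since $P\log M\le m^2$, condition (3) holds for large $K$. Also $S\le M/m^7<cM/(P^5\log M)$ for large $m$. The condition on $\delta$ follows from $\sum_{i\ge1}\Lambda^{-2i}=1/(\Lambda^2-1)$, and the width is at most $m^a$ when $a\ge2C$. Theorem 3 gives $P^*\ge P+1$. ∎

**Proof to Theorem 5.** Use Lemma 8 with $P=m$, $M=N$ and keys $1,\dots,n$. As before, we may assume $n\ge50m^3$, and it suffices to prove $S\ge n/(50m^3)$. Given the inputs of Lemma 6, set $T_0(1)=p_0$ and $T_0(p)=0$ for $p\ne1$.

Let $Y=1000N^2$ and $H=8kY$. For each $0\le i\le m$ and each key $p$, draw independent uniform $\zeta_1,\dots,\zeta_k\in[Y]$. Give the $r$-th record of that key the value

$$\xi_i=k\zeta_r-\sum_{r'}\zeta_{r'}+T_i(p).$$

These $k$ values sum to $kT_i(p)$, and $|\xi_i|\le H/4$. The record has coordinates $x_0=\xi_0/H$ and $x_i=p+\xi_i/H$ for $i\ge1$. Padding records are zero.

The function

$$\omega(v)=-(v+\tfrac12)_++2(v+\tfrac14)_+-2(v-\tfrac14)_++(v-\tfrac12)_+$$

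equals $v$ for $|v|\le\frac14$ and vanishes for $|v|\ge\frac12$. With $\beta=NH/(2k)$, it follows that

$$p_0=\beta\,\mathbb Ex_0,\qquad p_i=\beta\,\mathbb E\,\omega(x_i-p_{i-1}).$$

Let step $i$ of a program compute the four ReLUs of $\omega(x_i-p_{i-1})$ and copy the later coordinates. This program has length $m$ and width $O(m)$.

Only finitely many datasets can occur. By continuity, for small $\eta$, all $\eta$-runs are uniformly bounded and their final means give $p_m$ with error less than $\frac14$. Apply Lemma 7, and let the loss be the linear form $\frac14(-1,2,-2,1)$ on the four final units of the block $ga_m$. Then $|8\beta f/\alpha_m-p_m|<\frac14$. With $\delta=\alpha_m/(32\beta)$, any estimate within $\delta$ of $f$ determines $p_m$.

To build the stream, the players use shared randomness to draw the order and all values as if every table were zero. For each key $p$, player $i$ then adds $kT_i(p)$ to $\xi_i$ in one record that it owns. The result equals the construction above with that record's $\zeta_r$ shifted by $T_i(p)$. For fixed tables and order, the two laws therefore differ by at most $(m+1)n^2/Y\le0.001$ in total variation.

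Each player knows its own segment, so the players can simulate the algorithm. They recover $p_m$, and hence its parity, with probability at least $\frac23-0.002>0.65$. Lemma 6 completes the proof. ∎
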